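# How Small an Impact of Environmental Factors on Inefficiency Can Be Detected under a Monotone Frontier?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Environmental factors may move a production frontier, change the distribution of inefficiency below it, or do both. We determine, up to logarithms, how small an effect of the second kind can be detected when the frontier is unknown. The model has one output, $p$ inputs, $r$ continuous factors and possibly a categorical one. The log-frontier is monotone in its $d=p+r$ continuous arguments, up to a term in the factors with a known Lipschitz bound. Inefficiency has a known bound and is independent of the inputs given the factors. We construct a test whose level is guaranteed at every sample size. For its power we assume a bounded frontier, a design density bounded above and below, Lipschitz mean inefficiency, and an effect of Hölder smoothness $\beta$, measured by the largest distance between centred inefficiency laws in a smooth metric. The test attains the optimal exponent without knowing $\beta$. If $d\le3$, knowing the frontier would not improve the rate. If $d\ge4$, the minimax rate is $n^{-\kappa\beta/(\beta+\kappa r)}$ up to logarithms, where $\kappa=(3d+4)/(d+2)^2$. The same proofs show that $\min(1/2,\kappa)$ is the minimax exponent for the error variance in bounded $d$-variate isotonic regression with such a design and bounded errors.

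**Keywords:** conditional efficiency, environmental factors, free disposability, minimax testing, isotonic regression

**JEL Classification:** C12, C14, D24

## 1 Introduction and Basic Notations

Firms operating in different environments may perform differently for two reasons. The environment may change what can be produced, or it may change how far firms stay from what can be produced. The distinction matters for policy, because only the second kind of gap can be closed by better management. It is the central theme of Bădin, Daraio and Simar (2010), hereafter BDS, and it reappears in recent work on causal frontier analysis (Centorrino and Parmeter, 2026). The first effect is the object of separability tests (Daraio et al., 2018). This paper is about the second.

We observe $n$ independent copies of $(X,Y,Z)$. The inputs are scaled so that $X\in[0,1]^p$, with $p\ge1$, and the output $Y>0$ is scalar. The environment consists of $r\ge0$ continuous factors and one of $J\ge1$ categories. Its range $\mathcal Z$ is therefore the union of $J$ disjoint copies of $[0,1]^r$. For testing we need $r\ge1$ or $J\ge2$. We write $W=(X,Z)$ and $d=p+r$.

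The attainable set in environment $z$ is $\Psi^z=\{(x,y):y\le e^{g(x,z)}\}$. Let $\lambda(x,y|z)$ be the conditional output efficiency score (Cazals et al., 2002; Daraio and Simar, 2005). With $U=\log\lambda(X,Y|Z)\ge0$, we have

$$\log Y=g(X,Z)-U. \tag{1.1}$$

Denote by $F_z$ the law of $U$ given $Z=z$. The hypothesis of interest is

$$H_0:\quad F_z\ \text{ is the same for all } z\in\mathcal Z. \tag{1.2}$$

It allows $Z$ to move and reshape the frontier, but not to affect inefficiency. BDS reach this conclusion for the size of banks by inspecting quantile curves, without a formal test.

Existing tests in efficiency analysis compare estimated scores (Wilson, 2003; Simar and Zelenyuk, 2006; Kneip et al., 2016). They must contend with the error of the frontier estimator. For the free disposal hull (FDH) this error is of order $n^{-1/(p+1)}$, even with a smooth frontier and a positive density on it (Kneip et al., 2015). In regression, independence of errors and covariates has been tested asymptotically under smoothness assumptions (Einmahl and Van Keilegom, 2008; Neumeyer and Van Keilegom, 2010), and Drees et al. (2019) treat boundary regression with one covariate.

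The closest optimality results concern the error variance under a Hölder regression function. See Wang et al. (2008) and Kotekal and Kundu (2025) for fixed designs, and Robins et al. (2008) and Shen et al. (2020) for random designs. For a Lipschitz function and a random design, close pairs of observations give the exponent $\min\{1/2,4/(d+4)\}$.

The basic axiom of production theory, free disposability, gives monotonicity and no smoothness. A bounded monotone function of $d\ge2$ variables can only be estimated with squared error about $n^{-1/d}$ (Han et al., 2019). We know of no earlier optimality result under this axiom in several dimensions, either for (1.2) or for the variance alone.

We assume that the frontier is monotone, up to a Lipschitz term in $z$, and that $U$ is bounded and independent of $X$ given $Z$. We give a test of (1.2) that is valid for every $n$ and every design. Under the additional boundedness and smoothness conditions of Assumption 3, its power has the optimal exponent. The answer is governed by

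$$\kappa=\frac{3d+4}{(d+2)^2}, \tag{1.3}$$

which exceeds $1/2$ exactly when $d\le3$. In that range the unknown frontier costs nothing in rate. From $d=4$ on, every test loses a power of $n$.

Section 2 defines the measure of impact and states the main theorem. Section 3 presents the test and the lower bound. Section 4 gives illustrations, and Section 5 concludes. The proofs are in the Appendix.

## 2 Effect of Z on the Distribution of Inefficiency

### 2.1 What do the partial ratios reveal?

BDS study this effect through ratios of conditional to unconditional order-$\alpha$ and order-$m$ scores. These ratios are functions of the laws of $Y$ given $X\le x$, so they also reflect the distribution of the inputs. As a result they cannot decide (1.2), even in the population.

To see this, take two environments with the common frontier $y=x$. Let $\mathrm{Prob}(X\le x|Z=z)=x^{a_z}$, and let $U$ be exponential with rate $b_z$, independent of $X$ given $Z$. Given $X\le x$ and $Z=z$, the variable $\log(x/Y)$ is a sum of independent exponentials with rates $a_z$ and $b_z$.

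If $(a_z,b_z)$ equals $(1,2)$ in one environment and $(2,1)$ in the other, the two laws coincide. All full and partial ratios then equal one, although mean inefficiency is twice as large in the second environment. With $(1,1)$ and $(2,1)$, the partial ratios differ from one although $Z$ affects neither the frontier nor inefficiency. We will therefore compare firms with nearly equal inputs.

### 2.2 Assumptions and a measure of impact

All conditions of monotonicity and smoothness apply within each category. The frontiers of different categories may be unrelated. We write $\mathbf 1'z$ for the sum of the continuous factors.

**Assumption 1.** For a known $L>0$, the function $g(x,z)+L\mathbf 1'z$ is nondecreasing in each of its $d$ arguments.

**Assumption 2.** The law of $U$ given $(X,Z)=(x,z)$ is $F_z$. Its support contains $0$ and is contained in $[0,1]$.

In $x$, Assumption 1 is free disposability. In $z$, it covers any $L$-Lipschitz effect, any favorable effect (including jumps), and their sums. An unfavorable factor can be reversed.

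Independence of $U$ and $X$ given $Z$ is also maintained in Simar and Wilson (2007) and in the simulations of BDS. Any known bound on $U$ is reduced to $1$ by rescaling $\log Y$. No density is required for $U$, and nothing is assumed about its mass near zero.

Let $\mu(z)=\mathbb E(U|Z=z)$ and $\varepsilon=\mu(Z)-U$. Put $\theta_z(\phi)=\mathbb E(\phi(\varepsilon)|Z=z)$ and

$$\Phi=\{\phi\in C^3(\mathbb R):\ \phi(0)=\phi'(0)=0,\ |\phi''|\le1,\ |\phi'''|\le1\}.$$

With $\|\theta\|=\sup_{\phi\in\Phi}|\theta(\phi)|$, the impact of $Z$ under a data generating process $P$ is measured by

$$D(z,z')=\|\theta_z-\theta_{z'}\|,\qquad \mathcal D(P)=\sup_{z,z'}D(z,z'). \tag{2.1}$$

This is a smooth metric of the kind introduced by Zolotarev (1976), and it is at most $1/4$. The class $\Phi$ contains multiples of $\cos tu-1$ and $\sin tu-tu$, so $D(z,z')=0$ only if the centred laws agree. Both supports start at zero, so this means $F_z=F_{z'}$. Hence $H_0$ is equivalent to $\mathcal D(P)=0$.

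Taking $\phi(u)=u^2/2$ shows that $D$ is at least half the difference of the variances. Centring is needed because the level of $U$ cannot be learned uniformly when the mass near zero may be arbitrarily small.

The last assumption is used only for power. Its constants $\beta>0$ and $B>1$ need not be known.

**Assumption 3.**

(i) The density of $W$ relative to the uniform law on $[0,1]^p\times\mathcal Z$ lies in $[1/B,B]$, and $0\le g\le B$.

(ii) If $r\ge1$, the function $\mu$ is $L$-Lipschitz in each coordinate. For each $\phi\in\Phi$, the derivatives of order $\lceil\beta\rceil-1$ of $z\mapsto\theta_z(\phi)$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

### 2.3 The smallest detectable impact

Fix $\gamma\in(0,1/2)$. Let $\mathcal P_0$ be the set of processes satisfying Assumptions 1–2 and $H_0$. Let $\mathcal P_1(\rho)$ be the set of those satisfying Assumptions 1–3 and $\mathcal D(P)\ge\rho$.

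The minimax separation $\rho_n^*$ is the infimum of the $\rho$ for which some test has size at most $\gamma$ on $\mathcal P_0$ and power at least $1-\gamma$ on $\mathcal P_1(\rho)$. Define

$$\rho_n=\begin{cases}n^{-1/2}&\text{if } d\le3,\ r=0,\\[2pt] (\log n/n)^{\beta/(2\beta+r)}&\text{if } d\le3,\ r\ge1,\\[2pt] (\log n/n)^{\kappa\beta/(\beta+\kappa r)}&\text{if } d\ge4.\end{cases} \tag{2.2}$$

Throughout, $c$ and $C$ are positive constants depending only on $p,r,J,L,\beta,B,\gamma$.

**Theorem 1.** *For the classes $\mathcal P_0$ and $\mathcal P_1(\rho)$ above and all large $n$:*

*(i) If $d\le3$, then $c\rho_n\le\rho_n^*\le C\rho_n$. The lower bound holds even when the frontier is known.*

*(ii) If $d\ge4$, then*

$$c\,n^{-\kappa\beta/(\beta+\kappa r)}(\log n)^{-6}\ \le\ \rho_n^*\ \le\ C\rho_n .$$

This follows from Theorems 2 and 3 below. In case (ii) the exponent is strictly smaller than the classical $\beta/(2\beta+r)$. We do not determine the exact power of the logarithm in that case.

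## 3 Nonparametric Test

### 3.1 Comparing close firms where the frontier is flat

Consider one category and $r=0$. Take pairs of firms such that the second uses more of every input than the first, by at most $h$. The frontier increment $\Delta$ within a pair is nonnegative, and by telescoping its average is $O(h)$. The bias of a comparison of the two firms is the average of $\Delta^2$. Because the frontier may jump, this can also be of order $h$.

Since inefficiency does not depend on the inputs, we may choose where to look. A pilot sample finds cells of side $b\approx n^{-1/(d+2)}$ on which the frontier varies by $O(b)$, and by monotonicity at least half of the cells are of this kind. In those cells $\Delta^2\le Cb\Delta$, so the bias falls to $bh$.

There are about $\min(n,n^2h^d)$ pairs. Solving $bh=(n^2h^d)^{-1/2}$ gives $bh=n^{-\kappa}$.

To recover the whole law, we use residuals from the pilot and remove the second-order effect of the pilot error. Its variance is estimated by the covariance within pairs. The remaining error is $O(b^3)$, which is smaller than $n^{-\kappa}$.

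Several ingredients are classical: differencing (Rice, 1984), the use of rare close pairs (Robins et al., 2008), brackets for monotone functions (Dümbgen, 2003), small-variance corrections (Chesher, 1991), and scanning over windows (Dümbgen and Spokoiny, 2001). The exponent $\kappa$ comes from combining ordered pairs with the selection of cells.

### 3.2 The algorithm

If $r=0$, a *window* is a category. If $r\ge1$, it is a dyadic cube of volume at least $1/n$ within a category. The set $\mathcal I$ of windows has at most $2Jn$ elements. Put

$$\Lambda=\log(16|\mathcal I|/\gamma),\qquad S_i=\log Y_i+2L\mathbf 1'Z_i .$$

Steps [1] to [5] are carried out for each window $I$, using the $n_I$ observations with $Z_i\in I$.

**[1]** Rescale $I$ so that the $W_i$ lie in $[0,1]^d$. The first $\lfloor n_I/2\rfloor$ observations form the pilot sample, and the others form the main sample. Set

$$M=\big\lceil(n_I/\log n)^{1/(d+2)}\big\rceil,\qquad k=\big\lceil M^{d/(d+2)}\big\rceil .$$

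**[2]** Divide the cube into $M^d$ equal cells. For a cell $Q$ with $n_Q\ge1$ pilot observations, let $\bar S_Q$ be their mean and let $e_Q=\{(\Lambda+\log n)/n_Q\}^{1/2}$. With the diagonal neighbors $Q^\pm=Q\pm\mathbf 1/M$, define

$$l_Q=\bar S_{Q^-}-e_{Q^-},\qquad \omega_Q=\bar S_{Q^+}+e_{Q^+}-l_Q .$$

Set $\omega_Q=\infty$ if a neighbor is outside the cube or has no pilot observation.

**[3]** Retain the $\lceil M^d/2\rceil$ cells with the smallest $\omega_Q$. Let $\omega$ be the largest retained value.

**[4]** Divide each retained cell into $k^d$ equal boxes. In each box, consider the lowest and the highest of the $2^d$ subcubes obtained by halving all sides. Match main observations in the first with main observations in the second, in the order of their indices, forming as many disjoint pairs as possible. Denote the pairs by $(j-,j+)$, $j=1,\dots,N$.

**[5]** For a paired observation in cell $Q$, let $R_i=S_i-l_Q$. Write "ave" for an average over the $2N$ paired observations, and let $\tilde R_i=R_i-\operatorname{ave}R$. Compute

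$$\hat c=\frac1N\sum_j\tilde R_{j-}\tilde R_{j+},\qquad \hat\Delta=\frac1N\sum_j(S_{j+}-S_{j-}),$$

$$\hat\theta_I(\phi)=\operatorname{ave}\Big\{\phi(\tilde R_i)-\frac{\hat c}{2}\phi''(\tilde R_i)\Big\},\qquad t_I=6\sqrt{\Lambda/N}+\omega|\hat\Delta|+\omega^3 . \tag{3.1}$$

If $n_I<2$, $\omega\notin[0,1]$ or $N<\Lambda$, set $\hat\theta_I=0$ and $t_I=\infty$ instead.

**[6]** Reject $H_0$ if $\|\hat\theta_I-\hat\theta_{I'}\|>t_I+t_{I'}$ for some windows $I,I'$.

### 3.3 Level and power

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $n\ge3$.*

*(i) Under $H_0$, the test rejects with probability at most $\gamma$.*

*(ii) If $r=0$, then with probability at least $1-\gamma$ we have $\|\hat\theta_z-\theta_z\|\le t_z$ for all categories $z$.*

*(iii) For some $C$ and all large $n$, the test has power at least $1-\gamma$ on $\mathcal P_1(C\rho_n)$.*

Parts (i) and (ii) need no condition on the design and no bound on $g$, because the bias allowance in $t_I$ is computed from the data. Part (ii) gives simultaneous confidence intervals for all the distances $D(z,z')$.

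### 3.4 Why no test has a better exponent

**Theorem 3.** *Let $W$ be uniform, and restrict the null to processes that also satisfy Assumption 3.*

*(i) Let $d\le3$. For some $c$ and all large $n$, no test has both error probabilities at most $\gamma$ against $\mathcal P_1(c\rho_n)$, even if $g=0$ is known.*

*(ii) Let $d\ge4$ and $\rho=c\,n^{-\kappa\beta/(\beta+\kappa r)}(\log n)^{-6}$ with $c$ small. For every test against $\mathcal P_1(\rho)$, the two worst-case error probabilities add up to at least $1-o(1)$.*

*Part (ii) holds near any fixed variable $U_0$ whose support contains $0$ and lies in $[0,1)$. That is, it remains true if every $F_z$ must be the law of a variable within $8/\sqrt{\log n}$ of $U_0$.*

The proof of (ii) shows that two random monotone frontiers can appear to differ by a white noise of variance about $bh$ on a grid of side $h$. A Lipschitz frontier can only produce a variance of order $h^2$ on such a grid.

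Both frontiers are Poisson superpositions of monotone steps. Their intensities are chosen so that all joint cumulants up to order $\log n$ agree, except the second. The covariances differ only within grid cells. With too few pairs in a common cell, this difference cannot be told apart from a change in inefficiency.

Hiding variance in a random mean by matching moments is an idea used by Wang et al. (2008) and Shen et al. (2020). The duality argument for matching moments follows Lepski et al. (1999), and antichain perturbations are standard in isotonic regression (Han et al., 2019). The Poisson construction is what allows the larger variance $bh$.

## 4 Illustrations

### 4.1 The role of the dimension

Table 1 gives the exponents for categorical environments. The first and last rows are known rates for related targets under stronger assumptions.

| $p$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
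| FDH efficiency score | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/9 |
| Impact on inefficiency, monotone frontier | 1/2 | 1/2 | 4/9 | 19/49 | 11/32 | 7/25 |
| Variance by close pairs, Lipschitz frontier | 1/2 | 1/2 | 1/2 | 4/9 | 2/5 | 1/3 |

Table 1: *Exponents of $1/n$ when $r=0$.*

For $\beta=2$ and $d\le3$ the exponent is $2/(r+4)$, that of an ordinary regression on $Z$. The banking example of BDS, after aggregation, has $p=1$ and $r=2$, which gives the exponent $1/3$. Keeping its three inputs separate would give $19/68$.

### 4.2 The error variance in isotonic regression

For $\phi(u)=u^2/2$, formula (3.1) reduces to

$$2\hat\theta_I(\phi)=\frac1{2N}\sum_j(S_{j+}-S_{j-})^2. \tag{4.1}$$

**Corollary 1.** *Let $S=m(X)+\varepsilon$, where $m:[0,1]^d\to[0,B]$ is nondecreasing and $X$ has a density in $[1/B,B]$. Let $\varepsilon$ be centred, independent of $X$, and confined to an interval of length one. Consider the smallest error with which $\mathbb V(\varepsilon)$ can be estimated with probability $1-\gamma$, uniformly over this model.*

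*For $d\le3$ it is of order $n^{-1/2}$. For $d\ge4$ and large $n$ it lies between $cn^{-\kappa}(\log n)^{-6}$ and $C(\log n/n)^\kappa$. The estimator (4.1) attains the upper bounds.*

### 4.3 Several outputs and unbounded inefficiency

With $q$ outputs, put $\eta_j=\log(Y^q/Y^j)$ for $j<q$, mapped increasingly into $[0,1]$. Then $\log Y^q=g(X,\eta,Z)-U$, and free disposability makes $g$ nondecreasing in $\eta$. Theorem 2 applies with $\eta$ treated as additional inputs, so that $d=p+q-1+r$. We do not claim optimality for $q>1$, since free disposability then restricts $g$ further.

If $U$ is unbounded, conditioning on $\max_iU_i\le\bar u$ preserves $H_0$. The test run with the bound $\bar u$ therefore has size at most $\gamma+n\,\mathrm{Prob}(U>\bar u)$.

## 5 Conclusions

Under Assumptions 1–2, an effect of the environment on inefficiency can be tested at a guaranteed level without smoothness of the frontier. Under Assumption 3, the unknown frontier has no cost in rate up to three continuous variables. Beyond three, the optimal exponent is determined by $\kappa=(3d+4)/(d+2)^2$.

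A logarithmic gap remains for $d\ge4$. The lower bound uses laws with little mass next to the frontier and, when $r\ge1$, frontiers that are steep in $z$. Under assumptions excluding these, the test stays valid but faster rates may be possible. The constants in (3.1) are conservative, and we have not studied calibration for small samples.

## A Appendix

Write $S=m(W)+\varepsilon$, with $m(x,z)=g(x,z)-\mu(z)+2L\mathbf 1'z$. Under Assumptions 1–2, $m$ is nondecreasing if $H_0$ holds, if $r=0$, or if Assumption 3 holds. Given the design, the $\varepsilon_i$ are independent and centred, and each lies in an interval of length one within $[-1,1]$.

We use the inequalities of Hoeffding, McDiarmid and Efron–Stein in their standard forms (Boucheron et al., 2013).

### A.1 Proof of Theorem 2(i)–(ii)

For a window $I$, let $\bar m_Q$ be the mean of $m$ over the pilot points in $Q$. Put

$$\Delta_j=m(W_{j+})-m(W_{j-}),\quad \bar\Delta=\frac1N\sum_j\Delta_j,\quad \bar\theta_I=\operatorname{ave}\theta_{Z_i},\quad D_I=\sup_{z,z'\in I}D(z,z').$$

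**Lemma 1.** *Suppose that Assumption 2 holds and $m$ is nondecreasing. There are an absolute constant $C_0$ and an event $\mathcal E$ of probability at least $1-\gamma/2$ on which the following hold for every window.*

*(a) $|\bar S_Q-\bar m_Q|\le e_Q$ for all cells with $n_Q\ge1$.*

*(b) If $t_I<\infty$, then $|\hat\Delta-\bar\Delta|\le\sqrt{\Lambda/N}$ and*

$$\|\hat\theta_I-\bar\theta_I\|\le t_I+C_0\big(\omega D_I^{2/3}+\omega^2D_I^{1/3}\big). \tag{A.1}$$

*Proof.* Fix $I$ and condition on the design. By Hoeffding's inequality, (a) fails with probability at most $2n\,e^{-2(\Lambda+\log n)}\le e^{-\Lambda}$.

Condition also on a pilot sample for which (a) holds and $t_I<\infty$. Every point of $Q$ lies above every point of $Q^-$ and below every point of $Q^+$. Hence $l_Q\le m\le l_Q+\omega$ on each retained cell, and $0\le\Delta_j\le\omega$.

Let $\zeta_i$ be $m(W_i)-l_Q$ minus the average of these quantities. Then

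$$\operatorname{ave}\zeta_i=0,\qquad|\zeta_i|\le\omega\le1,\qquad v:=\operatorname{ave}\zeta_i^2\le\omega^2/4 .$$

Put $V_i=\zeta_i+\varepsilon_i\in[-2,2]$, $\bar\varepsilon=\operatorname{ave}\varepsilon_i$ and $\delta=\sqrt{\Lambda/N}\le1$. Note that $\tilde R_i=V_i-\bar\varepsilon$.

Each product $V_{j-}V_{j+}$ has range at most $4$. By Hoeffding's inequality, each of the bounds

$$|\bar\varepsilon|\le\frac\delta2,\qquad|\hat\Delta-\bar\Delta|\le\delta,\qquad\Big|\frac1N\sum_j(V_{j-}V_{j+}-\zeta_{j-}\zeta_{j+})\Big|\le3\delta \tag{A.2}$$

fails with probability at most $2e^{-\Lambda}$.

Let $\hat H$ be the empirical distribution function of the $V_i$, and let $H=\mathbb E\hat H$. Each $V_i$ lies in an interval of length one, so $\int\mathbb V(\hat H(u))\,du\le1/(8N)$. Cauchy–Schwarz on $[-2,2]$ gives $\mathbb E\int|\hat H-H|\le(2N)^{-1/2}\le\delta/2$, because $\Lambda\ge2$. One observation changes this integral by at most $1/(2N)$. By McDiarmid's inequality,

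$$\int|\hat H-H|\le\delta \tag{A.3}$$

fails with probability at most $e^{-\Lambda}$.

The total failure probability over all windows is at most $8|\mathcal I|e^{-\Lambda}=\gamma/2$. This defines $\mathcal E$, and the rest of the argument is deterministic.

Let $\phi\in\Phi$. We have $|\phi'(u)|\le|u|$, and $\phi''$ is 1-Lipschitz. So (A.2) and (A.3) give

$$|\operatorname{ave}\phi(\tilde R_i)-\operatorname{ave}\mathbb E\phi(V_i)|\le3.25\,\delta,\qquad|\operatorname{ave}\phi''(\tilde R_i)-\bar\theta_I(\phi'')|\le1.5\,\delta+\omega .$$

Next,

$$\hat c=\frac1N\sum_jV_{j-}V_{j+}-\bar\varepsilon^2,\qquad\frac1N\sum_j\zeta_{j-}\zeta_{j+}=v-\frac1{2N}\sum_j\Delta_j^2 .$$

Since $\Delta_j^2\le\omega\Delta_j$, it follows that

$$|\hat c-v|\le3.25\,\delta+\omega\bar\Delta/2\le3.75\,\delta+\omega|\hat\Delta|/2 .$$

By Taylor's formula, $\mathbb E\phi(V_i)$ is within $\omega^3/6$ of $\theta_{Z_i}(\phi)+\zeta_i\theta_{Z_i}(\phi')+\frac12\zeta_i^2\theta_{Z_i}(\phi'')$. Combining these bounds,

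$$\hat\theta_I(\phi)-\bar\theta_I(\phi)=\operatorname{ave}\zeta_i\{\theta_{Z_i}(\phi')-\bar\theta_I(\phi')\}+\tfrac12\operatorname{ave}\zeta_i^2\{\theta_{Z_i}(\phi'')-\bar\theta_I(\phi'')\}+\mathrm{rem}, \tag{A.4}$$

where $|\mathrm{rem}|\le5.4\,\delta+\omega|\hat\Delta|/4+\omega^3/3\le t_I$.

It remains to bound the two averages, which vanish if $D_I=0$. Because $\varepsilon$ is centred, any $f\in C^3$ satisfies

$$|\theta_z(f)-\theta_{z'}(f)|\le D_I\max(\|f''\|_\infty,\|f'''\|_\infty),\qquad z,z'\in I.$$

Convolve $\phi'$ and $\phi''$ with a fixed smooth even probability kernel scaled to $[-s,s]$, where $s=D_I^{1/3}\le1$. This changes $\phi'$ by at most $s^2$, and the result has second and third derivatives $O(1/s)$. It changes $\phi''$ by at most $s$, and the result has second and third derivatives $O(1/s^2)$. The two braces in (A.4) are therefore $O(D_I^{2/3})$ and $O(D_I^{1/3})$. ∎

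Under $H_0$, we have $D_I=0$ and $\bar\theta_I$ is the same for all windows. The test therefore does not reject on $\mathcal E$. If $r=0$, then $D_I=0$ and $\bar\theta_I=\theta_z$ for $I=\{z\}$. This proves parts (i) and (ii).

### A.2 Proof of Theorem 2(iii)

**Lemma 2.** *Suppose that Assumptions 1–3 hold, and fix $a>0$. Let $I$ be a window of side $\ell$ with $n':=n\ell^r\ge n^a$ (so $n'=n$ if $r=0$). For large $n$, on $\mathcal E$ and outside an event of probability at most $\gamma/4$,*

$$t_I\le C\big\{\sqrt{\Lambda/n'}+(\log n/n')^\kappa\big\}.$$

*Proof.* With probability tending to one, $n_I\asymp n'$. Condition on the indices falling in $I$. These observations are independent, and their rescaled design density lies in $[B^{-2},B^2]$. We have $M\asymp(n'/\log n)^{1/(d+2)}$ and $\Lambda\le C\log n$. The oscillation of $m$ is at most $B+1+2Lr$.

*The brackets.* Each cell expects at least $cM^2\log n$ pilot points. By Chernoff's bound, $\max_Qe_Q\le C/M$ with probability tending to one. On $\mathcal E$, every interior cell then satisfies

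$$0\le\omega_Q\le\bar m_{Q^+}-\bar m_{Q^-}+C/M .$$

The cells form at most $dM^{d-1}$ diagonal chains, and the differences telescope along each chain. So the sum of $\omega_Q$ over interior cells is at most $CM^{d-1}$. For large $M$, at least three quarters of the cells are interior. Markov's inequality gives $\omega\le C/M$.

*The number of pairs.* Condition on the pilot sample. Put $h=1/(Mk)$, $u=n'h^d$ and

$$N_0=h^{-d}\min(u,u^2)=\min(n',n'^2h^d).$$

A retained box with corner counts $n^-,n^+$ contributes $\min(n^-,n^+)$ pairs, and

$$\mathbb E\min(n^-,n^+)\asymp\min(u,u^2). \tag{A.5}$$

The upper bound follows from $\min(n^-,n^+)\le\min(n^-,n^-n^+)$. For the lower bound, count the lower corner in one half of the main sample and the upper corner in the other half. These counts are independent binomials with means of order $u$. If $u\le1$, each is positive with probability at least $cu$. If $u>1$, each exceeds $cu$ with probability at least $c$, by the Paley–Zygmund inequality.

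Half of the boxes are retained, so $\mathbb EN\ge cN_0$. Deleting an observation lowers $N$ by zero or one, and at most $2N$ observations can lower it. The Efron–Stein inequality gives $\mathbb V(N)\le2\,\mathbb EN$. Since $h\asymp M^{-(2d+2)/(d+2)}$, we have

$$h/M\asymp(\log n/n')^\kappa,\qquad n'^2h^d\ge c\,(n'/\log n)^{2\kappa}\log n . \tag{A.6}$$

In particular $N_0/\Lambda\to\infty$, and $N\ge cN_0$ with probability tending to one.

*The increments.* The oscillation of $m$ on a box is at most the difference of its values at the highest and lowest vertices. Telescoping along diagonals, the oscillations of all boxes sum to at most $Ch^{1-d}$. By (A.5), $\mathbb E\sum_j\Delta_j\le ChN_0$. Markov's inequality gives $\bar\Delta\le Ch$ outside a further event of probability $\gamma/8$.

Lemma 1(b) now yields $t_I\le C(\sqrt{\Lambda/N_0}+h/M+M^{-3})$. The claim follows from (A.6) and $3/(d+2)>\kappa$. ∎

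Let $\mathcal D=\mathcal D(P)\ge C_1\rho_n$, with $C_1\ge1$ to be chosen. Pick $\phi\in\Phi$ and $z_0,z_1$ such that $\vartheta(z)=\theta_z(\phi)$ satisfies $\vartheta(z_1)-\vartheta(z_0)\ge0.9\,\mathcal D$. The oscillation of $\vartheta$ is at most $\mathcal D$.

Suppose that $r\ge1$ and $\beta>1$. On a cube of side $s\le1$, $\vartheta$ is within $Cs^\beta$ of its Taylor polynomial at any point of the cube. Equivalence of norms on polynomials gives $|\nabla\vartheta|\le C(\mathcal D+s^\beta)/s$. Taking $s=\mathcal D^{1/\beta}$, we get $|\nabla\vartheta|\le C\mathcal D^{1-1/\beta}$.

Consequently $\vartheta$ varies by at most $\mathcal D/10$ on windows of side at most $c\rho_n^{1/\beta}$. For $\beta\le1$ this follows directly from Assumption 3, and for $r=0$ it is trivial.

Let $I_0\ni z_0$ and $I_1\ni z_1$ be the largest such windows. For them $n'\asymp n\rho_n^{r/\beta}$, which is at least a fixed positive power of $n$. Recall that $\kappa>1/2$ for $d\le3$, that $\kappa<1/2$ for $d\ge4$, and that $\Lambda$ is constant when $r=0$. Lemma 2 and (2.2) show that, with probability at least $1-\gamma$, the event $\mathcal E$ holds and both windows satisfy

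$$\omega^3\le t_I\le C\rho_n\le C\mathcal D/C_1 .$$

Here $C$ does not depend on $C_1$. For large $C_1$, each of the two terms on the right of (A.1) is thus at most $\mathcal D/10$. Therefore

$$\hat\theta_{I_1}(\phi)-\hat\theta_{I_0}(\phi)\ge(0.9-0.2-0.4)\mathcal D>0.2\,\mathcal D\ge t_{I_0}+t_{I_1},$$

and the test rejects. ∎

### A.3 Proof of Theorem 3(i)

Both lower bounds use the following fact. If two priors are supported on the null and the alternative, the two worst-case error probabilities of any test sum to at least one minus the total variation distance between the resulting laws of the sample.

Part (i) is a standard mixture argument (see Ingster and Suslina, 2003). Take $g=0$. Let $U$ equal $0,\frac12,1$ with probabilities $\frac14+a(z),\ \frac12-2a(z),\ \frac14+a(z)$. Its mean is constant and its variance is $\frac18+a(z)/2$. The null is $a=0$, from which the conditional $\chi^2$ divergence is $16a(z)^2$.

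If $r=0$, take $a=c_1n^{-1/2}$ in one category and zero elsewhere. The divergence of the sample is at most $e^{16c_1^2}-1$, which is as small as we wish.

If $r\ge1$, fix a smooth $\psi_0\ge0$ with compact support in $(0,1)^r$ and maximum one. Let $1/\ell=\lceil(n/\log n)^{1/(2\beta+r)}\rceil$. Choose one of the $\ell^{-r}$ grid cubes of the first category at random, and let $a$ be $c_1\ell^\beta$ times $\psi_0$ rescaled to that cube. Assumption 3 holds for small $c_1$. The supports are disjoint, so the divergence of the mixture is at most

$$\ell^r\exp(16c_1^2n\ell^{2\beta+r})\le\ell^rn^{16c_1^2},$$

which tends to zero for small $c_1$. In both cases $\mathcal D\ge\max a/4\ge c\rho_n$. ∎

### A.4 Proof of Theorem 3(ii)

**Step 1: parameters.** Put

$$\ell=n^{-\kappa/(\beta+\kappa r)},\quad n'=n\ell^r,\quad M=\lceil n'^{1/(d+2)}\rceil,\quad k=\lceil M^{d/(d+2)}\rceil,$$

$$K=\lceil\log n\rceil,\qquad\sigma=1/K,\qquad A=\frac{B}{dMK}.$$

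Note that $n'^{-\kappa}=\ell^\beta$. Let $I=[0,\ell)^r$ in the first category. Let $\psi(z)=\psi_0(z/\ell)$ on $I$ and zero elsewhere. If $r=0$, $I$ is the first category and $\psi$ is its indicator.

Outside $I$ all frontiers will equal $B$. Rescale $[0,1]^p\times I$ to the unit cube. Divide it into $M^d$ cells, and each cell into $k^d$ boxes.

**Step 2: monotone steps.** Index the boxes of a cell $Q$ by $\iota\in\{0,\dots,k-1\}^d$, and let $|\iota|$ be the sum of the coordinates. Given a level $l\in\{0,\dots,dk-1\}$ and numbers $s_\iota\in\{-1,0,1\}$, define a function $f$ that vanishes outside $Q$. At a point $w=(x,z)$ of box $\iota$, with relative position $y\in[0,1]^d$ in that box, set

$$f(w)=\begin{cases}0&\text{if }|\iota|<l,\\ \frac13+\frac{\mathbf 1'y}{3d}+c_2s_\iota\psi(z)&\text{if }|\iota|=l,\\ 1&\text{if }|\iota|>l.\end{cases}$$

Choose $0<c_2\le1/3$ so that all first partial derivatives of $c_2\psi_0$ are at most $1/(3d)$ in absolute value. Then $0\le f\le1$, and $f$ is nondecreasing within each box. Comparable points in different boxes of $Q$ have different values of $|\iota|$. Hence $f$ is nondecreasing on $Q$.

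Draw $l$ uniformly. Call the step *plain* if all $s_\iota=0$, and *rough* if the $s_\iota$ are independent symmetric signs. Let $\pi_{\rm pl}$ and $\pi_{\rm ro}$ be the sums over all cells of the corresponding laws. Each has mass $M^d$. Averaging over the signs and the level gives

$$\int f(w)f(w')\,d(\pi_{\rm ro}-\pi_{\rm pl})=\frac{c_2^2}{dk}\,\psi(z)\psi(z')\,\mathbb 1(w,w'\text{ lie in the same box}). \tag{A.7}$$

**Step 3: heights.** Markov's polynomial inequality states that $\|P'\|_\infty\le2K^2\|P\|_\infty$ on $[0,1]$ for polynomials of degree at most $K$. On this space, the functional $P\mapsto P''(0)/2$ therefore has norm at most $2K^4$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of total variation at most $2K^4$.

After normalizing and rescaling, we obtain $\nu=\nu_+-\nu_-$ on $[0,A]$, of total variation at most one, with

$$\int a^2\,d\nu=\frac{A^2}{2K^4},\qquad\int a^j\,d\nu=0\quad(0\le j\le K,\ j\ne2). \tag{A.8}$$

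**Step 4: two random frontiers.** Define intensities on pairs $(a,f)$ by

$$\Pi_0=\nu_+\otimes\pi_{\rm ro}+\nu_-\otimes\pi_{\rm pl},\qquad\Pi_1=\nu_-\otimes\pi_{\rm ro}+\nu_+\otimes\pi_{\rm pl}.$$

Then $\Pi_0-\Pi_1=\nu\otimes(\pi_{\rm ro}-\pi_{\rm pl})$.

For $e=0,1$, let $g_e$ be the sum of a staircase and a random part. The staircase equals $B|\jmath|/(dM)$ on the cell with index $\jmath\in\{0,\dots,M-1\}^d$. The random part is $\sum af$, summed over a Poisson process with intensity $\Pi_e$.

The number of steps in a cell is Poisson with mean at most one. With probability at least $1-M^d/K!\to1$, no cell has more than $K$ steps. The random part then lies in $[0,B/(dM)]$, and $g_e$ is nondecreasing with values in $[0,B]$. Conditioning on this event changes total variation distances by $o(1)$, so we may work with the unconditioned priors.

Put

$$\tau^2=\frac{c_2^2A^2}{2K^4dk}\asymp\frac1{M^2kK^6}\asymp\ell^\beta K^{-6}. \tag{A.9}$$

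For independent standard normal $\xi_i$, we first compare the two experiments

$$g_0(W_i)+\sigma\xi_i\qquad\text{and}\qquad g_1(W_i)+\{\sigma^2+\tau^2\psi(Z_i)^2\}^{1/2}\xi_i, \tag{A.10}$$

where the design is observed in both.

**Step 5: the frontiers appear to differ by a Gaussian vector.** Condition on the design. Each cell expects at most $n'M^{-d}\le M^2$ points. By Chernoff's bound we may assume that none contains more than $2M^2$. For a step $f$, the vector $\mathbf f=(f(W_i))_{i\le n}$ then satisfies $A|\mathbf f|/\sigma\le2B$.

Define the positive semidefinite matrix

$$\Sigma_{ii'}=\tau^2\psi(Z_i)\psi(Z_{i'})\,\mathbb 1(W_i,W_{i'}\text{ lie in the same box}).$$

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_n)$. Let $P_0^t$ be the law of $\sum a\mathbf f$ under the intensity $t\Pi_0$. Let $P_1^t$ be the corresponding law under $t\Pi_1$, convolved with $\mathcal N(0,t\Sigma)$.

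Both families are convolution semigroups. Replacing one factor at a time, as in Lindeberg's method, gives for every integer $j\ge1$

$$\|(P_0^1-P_1^1)*\varphi\|_1\le j\,\|(P_0^{1/j}-P_1^{1/j})*\varphi\|_1 .$$

Since $\varphi$ is a Schwartz function, the right side converges as $j\to\infty$ to $\|\mathcal L\varphi\|_1$, where $\mathcal L$ is the difference of the generators:

$$\mathcal L\varphi=\iint\{\varphi(\cdot-a\mathbf f)-\varphi\}\,d\nu\,d(\pi_{\rm ro}-\pi_{\rm pl})-\frac12\sum_{i,i'}\Sigma_{ii'}\partial_i\partial_{i'}\varphi .$$

Expand the integrand in $a$ to order $K$. By (A.8), only the quadratic term and the remainder survive. By (A.7) and (A.9), the quadratic term cancels the last sum exactly.

The Hermite polynomial of degree $j$ has norm $\sqrt{j!}$ under the standard normal law. So directional derivatives satisfy $\|\partial_{\mathbf f}^j\varphi\|_1\le(|\mathbf f|/\sigma)^j\sqrt{j!}$. The integral form of the remainder gives

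$$\|\mathcal L\varphi\|_1\le\frac{2M^d(2B)^{K+1}}{\sqrt{(K+1)!}}\to0 .$$

Thus the first experiment in (A.10) is within $o(1)$ in total variation of $(g_1(W_i))_i+\mathcal N(0,\sigma^2I_n+\Sigma)$.

**Step 6: the correlations cannot be seen.** The second experiment is $(g_1(W_i))_i+\mathcal N(0,\sigma^2I_n+\operatorname{diag}\Sigma)$. It suffices to compare the two normal laws.

Let $E=\Sigma-\operatorname{diag}\Sigma$. For $t\in[0,1]$, let $\Omega_t=\sigma^2I_n+\operatorname{diag}\Sigma+tE$, and note that $\Omega_t\succeq\sigma^2I_n$. The score of $\mathcal N(0,\Omega_t)$ with respect to $t$ has variance $\frac12\|\Omega_t^{-1/2}E\,\Omega_t^{-1/2}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Integrating over $t$, the total variation distance is at most $\|E\|_F/\sigma^2$.

The expected number of ordered pairs of distinct observations sharing a box is at most $n'^2(Mk)^{-d}$. Using $n'\le M^{d+2}$ and (A.9),

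$$\mathbb E\|E\|_F/\sigma^2\le K^2\tau^2n'(Mk)^{-d/2}\le CK^{-4}M^{d/2}k^{-(d+2)/2}\le CK^{-4}\to0 .$$

The distance between the two experiments in (A.10) therefore tends to zero.

**Step 7: admissible inefficiency laws.** Let $T=4/\sqrt K$ and $\chi(u)=\max\{-T,\min(u,T)\}$. With $U_0$ independent of everything else, set

$$U=U_0+T-\chi(s(Z)\xi).$$

Here $s^2=\sigma^2$ under the null and $s^2=\sigma^2+\tau^2\psi^2$ under the alternative. We have $0\le U-U_0\le8/\sqrt{\log n}$. For large $n$, Assumption 2 holds, $\mu$ is constant, and $s^2\le2\sigma^2$.

The probability that $\chi$ alters any observation is at most $2ne^{-4K}\to0$. Otherwise, $\log Y_i$ is obtained from (A.10) by subtracting independent copies of $U_0+T$, which cannot increase the distance. So the two laws of the production data are at total variation distance $o(1)$.

We next check smoothness under the alternative. For $\phi\in\Phi$,

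$$\theta_z(\phi)=\Gamma(1+K^2\tau^2\psi(z)^2),$$

where $\Gamma(x)$ is the expectation under $\mathcal N(0,x)$ of a function bounded by $1/2$. Differentiating the normal density shows that each derivative of $\Gamma$ is bounded on $[1,2]$, uniformly in $n$ and $\phi$. The Hölder constant is therefore $O(K^2\tau^2\ell^{-\beta})=O(K^{-4})$. Hence Assumption 3 holds for large $n$.

Finally, the derivative of $\mathbb V(\chi(s\xi))$ with respect to $s^2$ is $\mathbb E\{\xi^2\mathbb 1(s|\xi|<T)\}$, which is at least $1/2$ for large $n$. Compare a point where $\psi=1$ with one where $\psi=0$. By (A.9), under the alternative,

$$\mathcal D\ge\tau^2/4\ge c\,n^{-\kappa\beta/(\beta+\kappa r)}(\log n)^{-6}.\qquad∎$$

### A.5 Proof of Corollary 1

Take $r=0$ and $J=1$. The proofs of Lemmas 1 and 2 use only the monotonicity and boundedness of $m$, the range of $\varepsilon$, and the bounds on the design density. With $\phi(u)=u^2/2$ they give the upper bounds.

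The constructions of A.3 and A.4, restricted to the first category, give pairs of priors on the regression model. The two variances differ by at least $cn^{-1/2}$ and $cn^{-\kappa}(\log n)^{-6}$ respectively, while the total variation distance is below $1-2\gamma$. An estimator whose error is less than half the difference with probability $1-\gamma$ would give a test with both error probabilities at most $\gamma$, which is impossible. ∎
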